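# Polynomial Lower Bounds for the Order of Exponential Power Mixture Regression Models under Student Errors and a Fixed Scale Floor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exponential power (EP) mixture regression has been proposed as a way to make order selection robust to heavy-tailed errors. We show how far this robustness can extend under Student errors, when the shapes lie in a compact interval $[p_-,p_+]$ and the scales are bounded below but not above. If the interval contains no even integer, every fit with $m$ components has Hellinger error at least $cm^{-(p_++1)}$. This rate is attained when the model has an intercept and the scale floor is small. In that case, with a large polynomial bound on the coefficients, the global BIC optimizer has at least $c(n/\log n)^{1/(2p_++3)}$ components, and this is the exact order for a sufficiently large multiple of $\log n$ as the penalty per component. A polynomial lower bound persists for every nondegenerate shape interval. If the normal shape is allowed, the floor tends to zero slowly and the coefficient bound grows slowly, the order can be reduced to a multiple of $(\log n)^2$. No compact range of shapes reduces it further.

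**Keywords:** finite mixture of linear regression models; exponential power distribution; order selection; misspecification; lower bound

## 1. Introduction

The number of components in a fitted mixture of regressions is usually read as a number of subpopulations. With normal components this reading is fragile, because heavy-tailed errors are absorbed by extra components. Ref. [2] used Laplace errors to obtain a more robust fit. Jiang, Liu, Zou and Huang [1] gave each component an exponential power (EP) error with its own shape, and selected the order and the variables by penalized likelihood. Their theory assumes that the EP model is correct. Their simulations go further: under Student errors, the true order was found in at least 98% of the runs for $600\le n\le1000$. We ask how much of this robustness can survive as $n$ grows.

Two lines of earlier work bear on this question. The first concerns the fitted order. Ref. [3] showed that penalized likelihood does not asymptotically underestimate it, and Ref. [4] proved that its posterior diverges under misspecification. Neither gives a rate.

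The second concerns approximation. Ref. [5] obtained upper and lower bounds for normal location mixtures with a fixed variance, and Ref. [6] gave upper bounds for general location-scale mixtures. Ref. [7] approximated power functions by short sums of Gaussians. Closest to our problem, Ref. [8] found the sharp root-exponential rate for approximating algebraic tails by Gaussian sums with free centers. The lower bounds in [5,8] are for the normal kernel. They do not cover component-specific shapes, where the singularities of different components could cancel.

In this paper, we prove lower bounds that hold uniformly over all choices of the shapes in a compact interval. With a small fixed scale floor and an intercept, the selected order grows like a power of $n$, and we find the exponent when no even shape is allowed. For Laplace components it is $1/5$. The cause is the cusp at the center of each EP component: a smooth density can be fitted only by spreading these cusps over many different regression hyperplanes. The approximation order $p+1$ is familiar from fractional splines on a uniform grid [9]. Our lower bound allows free locations, scales and shapes, and rests on a fractional derivative under which all the cusps have the same sign. We then let the floor decrease slowly, and show that EP components improve on normal ones by at most a constant factor in the order.

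Section 2 states the model and the results for a fixed floor. Section 3 treats the floor as a tuning parameter. Section 4 lists the limitations, and Appendix A contains the proofs.

## 2. Methodology

We write the EP density of [1] as

$$f_p(y;0,\sigma)=\frac1\tau\varphi_p\Big(\frac y\tau\Big),\qquad \varphi_p(y)=\frac{e^{-|y|^p}}{2\Gamma(1+1/p)},\qquad \tau=2^{1/p}\sigma .$$

Fix $0<p_-\le p_+<\infty$. Let $\mathcal F_m(s,B)$ be the class of conditional densities

$$f(y|\mathbf x)=\sum_{j=1}^m\pi_jf_{p_j}(y-\mathbf x^T\boldsymbol\beta_j;0,\sigma_j),\qquad p_j\in[p_-,p_+],\quad \sigma_j\ge s,\quad \|\boldsymbol\beta_j\|\le B, \tag{1}$$

where the weights are nonnegative and sum to one, and $\mathbf x$ has fixed dimension. Condition (C8) of [1] imposes the floor $s$ together with fixed upper bounds on the scales and coefficients. We relax the upper bounds, since otherwise no sequence of fits could converge to a Student law. Example 1 below keeps them.

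The data are independent copies $(\mathbf X_i,Y_i)$, $i\le n$, of $(\mathbf X,Y)$, with true conditional density $f_0$. Put

$$h^2(f)=E\int\big\{\sqrt{f(y|\mathbf X)}-\sqrt{f_0(y|\mathbf X)}\big\}^2dy,\qquad Q_n(f)=\sum_{i=1}^n\log f(Y_i|\mathbf X_i).$$

Components of weight zero are removed, and $m(\boldsymbol\theta)$ is the number that remain. Let $\hat{\boldsymbol\theta}_n$ maximize

$$Q_n(f_{\boldsymbol\theta})-P_n(\boldsymbol\theta) \tag{2}$$

to within 1 over $\bigcup_{m\le M_n}\mathcal F_m(s,B)$, where $n^{1/3}\le M_n\le\infty$. Write $\hat f$ for the fitted density and $\hat m=m(\hat{\boldsymbol\theta}_n)$. We use the following conditions.

**(D1)** For each $\mathbf x$, the characteristic function of $f_0(\cdot|\mathbf x)$ decays faster than every power, but not faster than every exponential.

**(D2)** $f_0(y|\mathbf x)=\sum_{l=1}^{m_0}\pi_l^0g_l(y-\mathbf x^T\boldsymbol\beta_l^0)$, where $\pi_l^0>0$ and each $g_l$ is a centered Student density with any scale and degrees of freedom. The $\boldsymbol\beta_l^0$ may coincide, and $E\|\mathbf X\|<\infty$.

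**(D3)** The first coordinate of $\mathbf X$ equals 1.

**(D4)** $0\le P_n(\boldsymbol\theta)\le\Lambda_nm(\boldsymbol\theta)$, where $\log n\le\Lambda_n\le n^{1-\delta}$ for some $\delta>0$.

**(D5)** In addition to (D4), $P_n(\boldsymbol\theta)=\Lambda_nm(\boldsymbol\theta)$ and $\Lambda_n\ge2C_0\log n$, where $C_0$ is the constant in Lemma A4.

**Remark 1.** *Condition (D2) covers Scenarios 2 and 3 of [1], and it implies (D1). Indeed, Student characteristic functions decay exponentially, and decay faster than every exponential would make $g=f_0(\cdot|\mathbf x)$ entire. But $g$ is a positive combination of terms $\{b_l^2+(y-\mu_l)^2\}^{-(\nu_l+1)/2}$, and for the smallest $b_l$, $g(\mu_l+it)$ is unbounded as $t\uparrow b_l$.*

*Condition (D4) covers AIC and BIC. It also covers the double SCAD penalty of [1] with fixed $\epsilon$ and $\lambda_1,\lambda_2\le n^{-\delta}$.*

Define

$$\gamma=\begin{cases}p_++1,&\text{if }[p_-,p_+]\text{ contains no even integer},\\ \text{the least odd integer}\ge p_++1,&\text{otherwise}.\end{cases}$$

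Throughout, $c$ and $C$ are positive constants that do not depend on $m$ or $n$.

**Theorem 1.**

*(a) Under (D1), for every $s>0$ there is $c>0$ such that*
$$h(f)\ge cm^{-\gamma}\qquad\text{for all }m\ge1\text{ and }f\in\mathcal F_m(s,\infty).$$
*The bound remains true with $m$ replaced by the number of distinct vectors $\boldsymbol\beta_j$.*

*(b) Assume (D2) and (D3), and let $q\in[p_-,p_+]$ not be an even integer. There is $s_0>0$, depending on $q$ and $f_0$, such that for $s\le s_0$,*
$$\inf_{f\in\mathcal F_m(s,\infty)}h(f)\le Cm^{-(q+1)}.$$

**Theorem 2.** *Assume (D2)–(D4). Fix $q$ and $s\le s_0$ as in Theorem 1(b), and let $B=n^A$ for a sufficiently large constant $A$. Put $m_n=(n/\Lambda_n)^{1/(2q+3)}$. With probability tending to one:*

*(a) $\hat m\ge c\,m_n^{(q+1)/\gamma}$.*

*(b) Under (D5), $\hat m\le Cm_n$, and the bound in (a) also holds for the number of distinct $\hat{\boldsymbol\beta}_j$.*

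When the interval contains no even integer, the choice $q=p_+$ makes both theorems sharp. Under (D5),

$$\hat m\asymp(n/\Lambda_n)^{1/(2p_++3)}, \tag{3}$$

and the lower half of (3) holds for BIC itself with $\Lambda_n\asymp\log n$. For the interval $[1,2]$, which runs from Laplace to normal, we can take $q$ close to 2. The exponents in (a) and (b) are then both arbitrarily close to $1/7$, provided the floor is small enough.

The same growth occurs in a compact parameter space, under an arbitrarily small perturbation of a correct model.

**Example 1.** *Suppose that $[p_-,p_+]$ contains no even integer, $q=p_+$, $E\|\mathbf X\|<\infty$, and (D3) holds. Let $Y=\mathbf X^T\boldsymbol\beta^0+e+u$ with $\mathbf X,e,u$ independent. Here $e\sim f_q(\cdot;0,\sigma_0)$, and $u$ has any $C^\infty$ density supported in $[-1,1]$. Maximize (2) subject to fixed bounds $s\le\sigma_j\le S$ and $\|\boldsymbol\beta_j\|\le B$, where $s\le\sigma_0\le S$ and $B\ge\|\boldsymbol\beta^0\|+1$. Then $m_n/\hat m=O_p(1)$ under (D4), and also $\hat m/m_n=O_p(1)$ under (D5).*

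## 3. Choice of the Tuning Parameters

By Theorem 2, no penalty satisfying (D4) prevents polynomial growth. The floor is another possible tuning parameter. A Student density is a scale mixture of normal densities, so a decreasing floor allows a fit without cusps. One might hope that heavy-tailed shapes would then describe the tails with far fewer components than normal ones. The next theorem rules this out.

**Theorem 3.** *Assume (D2).*

*(a) There is $C$, not depending on $B$, such that for all $B\ge2$, $m\ge1$ and $f\in\mathcal F_m(1/B,B)$,*
$$h(f)\ge B^{-C}e^{-C\sqrt m}.$$

*(b) Suppose that $2\in[p_-,p_+]$, $s=1/B$ and $\log n\le B=n^{o(1)}$. Under (D4), $\hat m\ge c(\log n)^2$ with probability tending to one. Under (D5), also with probability tending to one,*
$$\hat m\le C(\log n)^2\qquad\text{and}\qquad\sum_j\hat\pi_j\sin^2(\pi\hat p_j/2)\le n^{-c}.$$

The upper bound in (b) is already reached with $p_-=p_+=2$. The last inequality says that the fitted shapes concentrate at even integers. In particular, the total weight of the components with $\hat p_j\le2-\varepsilon$ tends to zero for each $\varepsilon>0$, although the errors are heavy-tailed.

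## 4. Discussion

In the settings above, order consistency cannot be extended to Student errors. The order grows polynomially under a small fixed floor, and at least like $(\log n)^2$ under a slowly decreasing one. This does not conflict with the theorems of [1], which concern correctly specified models. Nor does it conflict with the simulations there, which use $n\le1000$, at most five components and no intercept. Theorems 1(a) and 3 do not need an intercept.

Our results concern global maximizers of (2), and not local solutions of an EM algorithm. The upper bounds on $\hat m$ require (D5), so for ordinary BIC we prove only the lower bounds. When $[p_-,p_+]$ contains an even integer and $p_+$ is not even, the exponents in Theorem 1 differ by less than 2, and we have not closed this gap.

## Appendix A

We write $\hat u(\omega)=\int u(y)e^{i\omega y}dy$ for Fourier transforms, and $|D|^a$ for the Fourier multiplier $|\omega|^a$.

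**Lemma A1.** *Let $\chi\in C_c^\infty(\mathbb R)$ satisfy $0\le\chi\le1$, $\chi=1$ near 0, and $\int\chi\le2\eta$, where $0<\eta\le1$. For $p\in[p_-,p_+]$ put $R=\int\varphi_p|D|^a\chi$. The following hold with a sign $\varsigma$ and constants depending only on $a,p_-,p_+$.*

*(a) If $a\ge p_++1$ is an odd integer, then $\varsigma R\ge c\sin^2(\pi p/2)\int_\eta^2y^{p-a}dy-C$.*

*(b) If $[p_-,p_+]$ contains no even integer and $a=p_++1$, then $\varsigma R\ge c$ whenever $\eta\le\eta_0$.*

**Proof.** The function $V(w)=(|D|^w\chi)(0)$ is analytic for $\Re w>-1$, and $V(0)=1$. Put $\kappa(w)=\Gamma(1+w)\sin(\pi w/2)/\pi$ and $I(w)=\int(1-\chi)|y|^{-1-w}dy$. The usual formulas for the fractional Laplacian and the Riesz potential, continued analytically, give

$$V(w)=\kappa(w)I(w)\quad(\Re w>0),\qquad V(w)=-\kappa(w)\int\chi|y|^{-1-w}dy\quad(-1<\Re w<0).$$

Comparing $\chi$ with the indicator of $[-\eta,\eta]$, we obtain

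$$I(w)\ge2\int_\eta^\infty y^{-1-w}dy\quad(w>0),\qquad |V(w)|\le C\eta^{-w}\quad(-\tfrac12\le w\le0). \tag{A1}$$

Splitting the integral at $|y|=\varepsilon$ gives

$$I(w')\le\varepsilon^{w-w'}I(w)+2\varepsilon^{-w'}/w'\qquad(0<w'<w). \tag{A2}$$

The Mellin transform of $e^{-y^p}$ is $\Gamma(z/p)/p$. The Fourier transform of $|y|^{-z}$ is $2\Gamma(1-z)\sin(\pi z/2)|\omega|^{z-1}$ for $0<\Re z<1$. Hence

$$\Gamma(1+\tfrac1p)R=\frac1{2\pi i}\int_{\Re z=1/2}\frac{\Gamma(z/p)}p\,\Gamma(1-z)\sin(\pi z/2)\,V(a-1+z)\,dz.$$

The integrand decays exponentially in $|\Im z|$. Move the line to $\Re(a-1+z)=-b$, where $b\in[\frac14,\frac12]$ is chosen so that the line stays at distance at least $c$ from the poles $z=-lp$. On the new line, $|V|$ is at most $\eta^{1/4}$ times a polynomial in $|\Im z|$. With $w_l=a-1-lp$, the residue theorem yields

$$\Gamma(1+\tfrac1p)R=\sum_{l\ge1:\,w_l>-b}\frac{(-1)^{l+1}}{l!}\Gamma(1+lp)\sin(\pi lp/2)V(w_l)+O(\eta^{1/4}). \tag{A3}$$

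The number of terms is bounded, and $w_1-w_l\ge p_-$ for $l\ge2$.

(a) By (A1), the terms with $w_l\le0$ are bounded. This settles the case $w_1=0$, in which $p$ is even. Let $w_1>0$. Since $a$ is odd,
$$\sin(\pi w_l/2)=\varsigma\sin(\pi lp/2),\qquad\varsigma=(-1)^{(a+1)/2}.$$
Thus $\varsigma$ times the first term is at least $c\sin^2(\pi p/2)I(w_1)$. A term with $l\ge2$ and $w_l>0$ has absolute value at most $C\sin^2(\pi lp/2)I(w_l)$, and
$$\sin^2(\pi lp/2)\le\min\{l^2\sin^2(\pi p/2),\ \pi w_l/2\}.$$
By (A2), such a term is at most $C\varepsilon^{p_-}\sin^2(\pi p/2)I(w_1)+C\varepsilon^{-a}$. Fix $\varepsilon$ small and apply (A1).

(b) Here $\sin(\pi p/2)$ has constant sign and is bounded away from zero, and $0\le w_1\le p_+-p_-<2$. Therefore $V(w_1)\ge c\eta^{-w_1}\ge c$, and $V(w_1)\asymp w_1I(w_1)$ if $w_1>0$. By (A1), and by (A2) with $\varepsilon=\eta$, every term with $l\ge2$ has $|V(w_l)|\le C\eta^{p_-}V(w_1)$. For small $\eta$, the first term of (A3) dominates. □

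For fixed $\mathbf x$, a density (1) has the form

$$f(y)=\sum_j\pi_j\tau_j^{-1}\varphi_{p_j}\{(y-\mu_j)/\tau_j\},\qquad\tau_j\ge s. \tag{A4}$$

Let $g=f_0(\cdot|\mathbf x)$ satisfy (D1), and suppose that there are at most $m$ distinct $\mu_j$. For $r>0$, let $\chi$ be the indicator of $\bigcup_j[\mu_j-2r,\mu_j+2r]$, convolved with a fixed smooth density rescaled to have support in $[-r,r]$. Then $\chi=1$ near every $\mu_j$, $\int\chi\le4mr$, and $|\chi^{(i)}|\le C_ir^{-i}$.

For $a>1$ and large $k$, $|\omega|^a(1+\omega^2)^{-k}$ is the Fourier transform of an integrable function. Rescaling therefore gives $\||D|^a\chi\|_\infty\le Cr^{-a}$. Also $|\int g|D|^a\chi|=|\int\chi|D|^ag|\le Cmr$. Integrating $f$ against $|D|^a\chi$, we obtain

$$\Big|\sum_j\pi_j\tau_j^{-a}R_j\Big|\le Cmr+Cr^{-a}\|f-g\|_1. \tag{A5}$$

Here $R_j$ is the quantity in Lemma A1 for the shape $p_j$ and the function $\chi(\mu_j+\tau_j\,\cdot)$. That lemma applies with any $\eta\in[2mr/\tau_j,1]$.

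**Lemma A2.** *Fix $s>0$ and $a>0$. There is $c_0>0$, depending on $g$, such that every mixture (A4) with $\|f-g\|_1\le c_0$ satisfies $\sum_j\pi_j\tau_j^{-a}\sin^2(\pi p_j/2)\ge c_0$.*

**Proof.** Otherwise there are mixtures converging to $g$ for which the sum tends to zero. Along a subsequence, the measures $\sum_j\pi_j\delta_{(p_j,\tau_j)}$ converge weakly on the compact set $[p_-,p_+]\times[s,\infty]$. The limit is carried by $\{p\text{ even}\}\cup\{\tau=\infty\}$.

For $\omega\ne0$, $|\hat\varphi_p(\tau\omega)|$ is continuous on this compact set and vanishes at $\tau=\infty$. Hence $|\hat g(\omega)|$ is at most the supremum of $|\hat\varphi_p(\tau\omega)|$ over even $p\le p_+$ and $\tau\ge s$, or zero if there is no such $p$. For even $p$, shifting the contour gives $|\hat\varphi_p(\omega)|\le C_Me^{-M|\omega|}$ for every $M$. This contradicts (D1). □

**Proof of Theorem 1(a).** Fix $\mathbf x$ and suppose that $\|f-g\|_1\le c_0$. In (A5), take $a=\gamma$ and $r=\eta s/(2m)$. By Lemmas A1 and A2, the left side is at least $cc_0$ if no even shape is allowed and $\eta\le\eta_0$. If an even shape is allowed, it is at least $cc_0\log(1/\eta)-Cs^{-a}$. The first term on the right is $O(\eta)$. Fixing $\eta$ small gives $\|f-g\|_1\ge cm^{-\gamma}$.

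Thus $c(\mathbf x)=\inf m^\gamma\|f-g\|_1$ is positive, where the infimum is over all $m$ and all mixtures (A4) with at most $m$ distinct locations. It is measurable, since a countable dense family suffices. By the Cauchy–Schwarz inequality, $2h(f)\ge m^{-\gamma}Ec(\mathbf X)$. □

For the upper bound, let $q$ not be an even integer. We use the classical asymptotic formula [10]

$$\hat\varphi_q(\omega)\sim\frac{\Gamma(1+q)\sin(\pi q/2)}{\Gamma(1+1/q)}\,|\omega|^{-1-q},\qquad|\omega|\to\infty. \tag{A6}$$

Let $\varphi$ be a fixed rescaling of $\varphi_q$, and let $\psi$ be smooth and supported in $[-1,1]$. For $0<\Delta\le1$,

$$\Big|\Delta\sum_{j\in\mathbb Z}\psi(j\Delta)\varphi(y-j\Delta)-\psi*\varphi(y)\Big|\le C\|\psi\|_{C^{\lceil q\rceil+3}}\,\Delta^{q+1}\varphi(y)^{3/4}. \tag{A7}$$

By Poisson summation, it suffices to bound the Fourier transform of $\psi(\cdot)\varphi(y-\cdot)$ by $C\|\psi\|_{C^{\lceil q\rceil+3}}\varphi(y)^{3/4}(1+|\omega|)^{-1-q}$. For $|y|\le2$, this follows from (A6), because the transform is a convolution with $\hat\psi=O((1+|\omega|)^{-q-3})$. For $|y|>2$, the product is smooth with derivatives $O(\varphi(y)^{3/4})$, and we integrate by parts.

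**Lemma A3.** *Let $g$ be a centered Student density. There is $s_0>0$ with the following property. For integers $m,K$ with $C\log m\le K\le m$, some mixture $g^*$ of at most $Cm$ EP densities of shape $q$, with scales at least $s_0$ and locations bounded by $Cm2^K$, satisfies*
$$\int(\sqrt{g^*}-\sqrt g)^2\le Cm^{-2q-2},\qquad g^*\ge cg\ \text{ on }[-c2^K,c2^K].$$

**Proof.** After rescaling, $g\propto(1+y^2)^{-(\nu+1)/2}$. Fix an integer $N>\max(4q+5,\nu+1)$ and put $\rho(y)=(1+y^2)^{-N/2}$. The beta integral gives
$$g(y)=C\int_0^\infty t^{(N-\nu-3)/2}(1+t+y^2)^{-N/2}dt.$$
Splitting at $1+t=4^k$, we get $g(y)=\sum_{k\ge0}v_k2^{-k}G_k(2^{-k}y)$ with $v_k\asymp2^{-k\nu}$. The densities $G_k$ satisfy $G_k\asymp\rho$ and $|G_k^{(i)}|\le C_i\rho$, uniformly in $k$. Let $G$ be one of them.

*Step 1: a positive deconvolution.* By (A6), the real zeros of $\hat\varphi_q$ form a compact set that omits 0. Take $b_1=1$ and $b_2>0$ so small that $\hat\varphi_q(b_1\omega)$ and $\hat\varphi_q(b_2\omega)$ have no common zero. For $e=1,2$, define
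$$H_e(\omega)=\frac{\hat\varphi_q(b_e\omega)}{\hat\varphi_q(b_1\omega)^2+\hat\varphi_q(b_2\omega)^2},\qquad\hat\psi_e(\omega)=H_e(\tau\omega)\hat G(\omega).$$
Then $G=\psi_1*\varphi^{(1)}+\psi_2*\varphi^{(2)}$, where $\varphi^{(e)}$ is $\varphi_q$ rescaled by $b_e\tau$.

Each $H_e$ is smooth and even, has polynomially bounded derivatives, and equals $1/2$ at 0. For large $J$ we can therefore write $H_e(\omega)-\frac12=\omega^2(1+\omega^2)^J\hat u_e(\omega)$ with $|u_e(y)|\le C(1+|y|)^{-N-2}$. It follows that
$$\psi_e-G/2=-\tau^2\,\{\tau^{-1}u_e(\cdot/\tau)\}*(1-\tau^2\partial^2)^JG''.$$
For $\tau\le1$ we have $\rho(y-\tau z)\le C\rho(y)(1+|z|)^N$, so this difference and each of its derivatives are $O(\tau^2\rho)$. Fix $\tau$ small. Then $\psi_e\asymp\rho$ and $|\psi_e^{(i)}|\le C_i\rho$.

*Step 2: discretization.* Take a smooth partition of unity $\sum_i\zeta(y-i)=1$, with $\zeta$ positive on $(-1,1)$ and zero elsewhere. Replace $\psi_e\zeta(\cdot-i)$ by its Riemann sum with step $\Delta_i=1/\lceil m/(1+i^2)\rceil$. By (A7), the total error at $y$ is at most
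$$Cm^{-q-1}\sum_{e,i}\rho(i)(1+i^2)^{q+1}\varphi^{(e)}(y-i)^{3/4}\le Cm^{-q-1}(1+y^2)^{q+1}\rho(y).$$
Its square divided by $G$ has integral $O(m^{-2q-2})$.

Deleting the pieces with $|i|>m$ removes mass $O(m^{1-N})$ and leaves $O(m)$ components. The result $\tilde G$ satisfies $\int(\sqrt{\tilde G}-\sqrt G)^2\le Cm^{-2q-2}$. The piece $i=0$ alone gives $\tilde G\ge c$ on $[-1,1]$.

*Step 3: assembly.* For $k\le K$, apply Step 2 to $G_k$ with $m$ replaced by $\lceil m2^{-k\nu/(4q+4)}\rceil$, and omit the terms $k>K$. This uses $O(m)$ components. The squared Hellinger distance is subadditive over sums, so it is at most
$$Cm^{-2q-2}\sum_k2^{-k\nu/2}+C2^{-K\nu}\le Cm^{-2q-2}.$$
The $k$th term is at least $c2^{-k(\nu+1)}$ on $[-2^k,2^k]$, which gives the pointwise bound. Normalizing the total mass at most doubles the Hellinger distance. □

**Proof of Theorem 1(b).** Apply Lemma A3 to each $g_l$, absorb the locations into the intercepts, and use subadditivity. Bounded $m$ is covered by $h\le\sqrt2$. □

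The next lemma is a standard bracketing argument; see [11].

**Lemma A4.** *Suppose that $f_0>0$, $E\|\mathbf X\|<\infty$ and $E|Y|^\varepsilon<\infty$ for some $\varepsilon>0$. For each $A$ there is $C_0$ such that, with probability tending to one, for all $m$ and all $f\in\mathcal F_m(1/n,n^A)$,*
$$Q_n(f)-Q_n(f_0)\le-nh^2(f)+C_0m\log n.$$

**Proof.** For large $A_1$, the box $\mathcal B=\{\|\mathbf x\|\le n^2,\ |y|\le n^{A_1}\}$ has probability $1-o(1/n)$. On $\mathcal B$, a component density is Hölder continuous in $(\boldsymbol\beta,1/\tau,p)$, with a constant polynomial in $n$. Hence there is a set of at most $n^{Cm}$ functions $u$, vanishing off $\mathcal B$, such that each $f$ satisfies $f\le u\le f+2n^{-A_1-2}$ on $\mathcal B$ for one of them. For this $u$,
$$E\sqrt{u/f_0}\le1-h^2(f)/2+2/n.$$
By Markov's inequality, outside an event of probability at most $\sum_mn^{-m}$, all $m$ and $u$ satisfy
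$$\tfrac12\sum_i\log(u/f_0)(\mathbf X_i,Y_i)\le n\log E\sqrt{u/f_0}+(C+1)m\log n.$$
The claim follows when all observations lie in $\mathcal B$. □

**Proof of Theorem 2.** Use Lemma A3 with $m=\lceil m_n\rceil$ and $K$ a large multiple of $\log n$. For large $A$, this gives $f^*\in\mathcal F_{\lceil Cm_n\rceil}(s,n^A)$ with $nh^2(f^*)\le C\Lambda_nm_n$ and $u=f^*/f_0\ge c$ on $\mathcal B$.

For $u\ge c$ we have $-\log u\le1-u+C(\sqrt u-1)^2$ and $\log^2u\le C(\sqrt u-1)^2$. Moreover,
$$E(1-u)1_{\mathcal B}=E(u-1)1_{\mathcal B^c}\le P(\mathcal B^c)+2h^2(f^*).$$
Chebyshev's inequality gives $Q_n(f_0)-Q_n(f^*)\le C\Lambda_nm_n$ with probability tending to one. Compare (2) at $\hat f$ and $f^*$, and apply Lemma A4:

$$nh^2(\hat f)+P_n(\hat{\boldsymbol\theta}_n)\le C_0\hat m\log n+C\Lambda_nm_n. \tag{A8}$$

Under (D5), this forces $\hat m\le Cm_n$. Under (D4) alone, (a) is immediate if $\hat m>m_n$. Whenever $\hat m\le Cm_n$, (A8) gives $h(\hat f)\le C'm_n^{-q-1}$, and Theorem 1(a) yields both lower bounds. □

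**Proof of Example 1.** Let $\psi$ be the density of $u$, let $\varphi=f_q(\cdot;0,\sigma_0)$, and put $g=\psi*\varphi$. Since $\psi$ is smooth but not analytic, (A6) gives (D1). Let $g^*$ be the normalized Riemann sum in (A7) with $\Delta=1/\lceil m_n\rceil$. Then $|g^*-g|\le Cm_n^{-q-1}\varphi^{3/4}$ and $g^*\ge c\varphi^{5/4}$, so
$$\int g\log(g/g^*)\le\int(g-g^*)^2/g^*\le Cm_n^{-2q-2}.$$
Put $f^*(y|\mathbf x)=g^*(y-\mathbf x^T\boldsymbol\beta^0)$. The negative part of $Q_n(f_0)-Q_n(f^*)$ has mean at most 1, so this difference is $O_p(\Lambda_nm_n)$. Thus (A8) holds with $C$ replaced by $O_p(1)$, and we conclude as above. □

For Theorem 3 we need Turán's first main theorem [12]. If $|z_j|\ge1$, $d_j\in\mathbb C$, and $M\ge0$ is an integer, then

$$\Big|\sum_{j=1}^Nd_j\Big|\le\Big\{\frac{2e(M+N)}N\Big\}^N\max_{M+1\le l\le M+N}\Big|\sum_{j=1}^Nd_jz_j^l\Big|. \tag{A9}$$

**Lemma A5.** *Fix $\alpha>1$, $0<\delta_1<1$ and a finite set $\mathcal P\subset(0,\infty)$. Put $K_p(t)=\exp(\alpha t-e^{pt})$. Let $T$ be a large integer and $F(t)=\sum_{j=1}^mb_jK_{p_j}(t-u_j)$, where $b_j\ge0$, $p_j>0$, and $p_j\in\mathcal P$ whenever $u_j\le3T$. If $\int_{-3T}^{3T}|F-1|\le e^{-\delta_1T}$, then $m\ge cT^2$.*

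**Proof.** We may assume $m\le T^2$.

*Step 1: trimming.* The integral of $F$ over any unit interval in $[-3T,3T]$ is at most 2. Let $|t|\le2T$. Since $e^{\alpha v-1}\le K_p(v)\le e^{\alpha v}$ for $v\le0$, a term with $u_j\ge3T$ is at most $Ce^{-\alpha T}$ times its integral over $[3T-1,3T]$. The same holds for $u_j<-3T$ with the interval $[-3T,-3T+1]$, because $K_p(v+z)/K_p(v)\le\exp(\alpha z+1-e^{pz})$ for $v,z\ge0$.

Delete all these terms. Then $\int_{-2T}^{2T}|F-1|\le2e^{-\delta_1T}$. Call the intervals $[i,i+1)$, $i\in\mathbb Z$, cells. Since $K_p\ge c$ on $[-1,1]$, the terms centered in any one cell have total weight at most $C$. Hence $\sum b_j\le CT$ and $F\le C$.

*Step 2: test functions.* Note that $\hat K_p(\omega)=p^{-1}\Gamma\{(\alpha+i\omega)/p\}$. Let $q\in\mathcal P$, let $\Omega$ be large, and let $\xi\in[\Omega,2\Omega]$. Let $W$ be the $N(\xi,\vartheta\Omega)$ density, where $\vartheta$ is a small constant. Define
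$$\phi(t)=\int\frac{W(\omega)}{\hat K_q(\omega)}e^{i\omega t}d\omega,\qquad U_p(v)=\int\phi(t)K_p(t-v)dt=\int W\frac{\hat K_p}{\hat K_q}e^{i\omega v}d\omega .$$
There are constants $c_1\le1$, $C_1$ and $D$, depending only on $\alpha$ and $\mathcal P$, such that:

1. $|\phi(t)|\le e^{C_1\Omega-|t|}$, $|\int\phi|\le e^{-\Omega}$, and $|U_p|\le e^{C_1\Omega}$ for all $p\in\mathcal P$.
2. $U_q(v)=e^{i\xi v-\vartheta\Omega v^2/2}$, so $|U_q(v)|\le e^{-c_1\Omega}$ for $|v|>1$.
3. If $p<q$, then $|U_p|\le e^{-c_1\Omega}$.
4. If $p>q$, then $|U_p(v)|\le e^{-c_1\Omega}$ whenever $|v'|\ge D$, where $v'=v-(1/q-1/p)\log\Omega$.

For item 1, $1/\hat K_q$ is entire and is $O(e^{C|\omega|})$ on $|\Im\omega|\le1$. Shift the contour to $\Im\omega=\pm1$, and use $\int\phi=2\pi W(0)/\hat K_q(0)$. Item 2 is the normal characteristic function.

On the real line, $|\hat K_p/\hat K_q|\le Ce^{C|\omega|}$. So for small $\vartheta$, the range $|\omega-\xi|>\Omega/2$ contributes at most $e^{-\Omega}$ to $U_p$. If $p<q$, Stirling's formula shows that the ratio is exponentially small in $\Omega$ on the remaining segment. This gives item 3.

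For item 4, deform that segment to the other three sides of the rectangle of height $\Omega/4$ on the side where $v'\Im\omega\ge0$. There Stirling's formula gives the integrand as $W(\omega)\exp\{i\omega v'+O(\Omega)\}$, with an implied constant free of $\vartheta$. The vertical sides contribute at most $\exp\{C\Omega-3\Omega/(32\vartheta)\}$. The horizontal side contributes at most $\exp\{C\Omega+\Omega/(32\vartheta)-\Omega|v'|/4\}$. Choose $\vartheta$ small and then $D$ large.

*Step 3: removing one shape at a time.* List $\mathcal P$ as $q_1>\dots>q_k$. We prove by induction that there are $\varepsilon_i>0$ and a union $S_i$ of at most $Cm/T$ cells such that

$$b_j\le e^{-\varepsilon_iT}\quad\text{whenever }p_j=q_i,\ |u_j|\le(2-i/k)T\text{ and }u_j\notin S_i. \tag{A10}$$

Take $q=q_i$ and $\Omega=\varepsilon T$, where $(C_1+1)\varepsilon<\min(\delta_1,1/k,\varepsilon_1,\dots,\varepsilon_{i-1})$. Choose $0<\kappa\le1/2$ with $\kappa\log(4e/\kappa)\le c_1/4$. Let $S_i$ be the union of the cells that contain a point $u$ of either of these types:

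- more than $\kappa\Omega$ of the $u_j$ lie within distance 1 of $u$;
- for some $i'<i$, the point $u+(1/q_i-1/q_{i'})\log\Omega$ lies within distance $D$ of $S_{i'}$.

There are at most $Cm/T$ such cells.

Let $u$ be the center of a term as in (A10), and let $b$ be its weight. By item 1 and Step 1,
$$\Big|\sum_jb_jU_{p_j}(u_j-u)\Big|=\Big|\int\phi(t-u)F(t)dt\Big|\le Ce^{-\Omega}.$$
The terms of larger shape with $|v'|<D$ are covered by the induction hypothesis, and contribute at most $T^2e^{-\Omega}$ in total. The terms bounded in items 2–4 contribute at most $CTe^{-c_1\Omega}$. Therefore, for every $\xi\in[\Omega,2\Omega]$,
$$\Big|\sum_{p_j=q,\ |u_j-u|\le1}b_je^{-\vartheta\Omega(u_j-u)^2/2}e^{i\xi(u_j-u)}\Big|\le e^{-c_1\Omega/2}.$$
This sum has $N\le\kappa\Omega$ terms with nonnegative coefficients, one of which is $b$. By (A9) with $M=\lceil\Omega\rceil$,
$$b\le(4e\Omega/N)^Ne^{-c_1\Omega/2}\le e^{-c_1\Omega/4}.$$
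This proves (A10).

*Step 4: counting.* We have $\int_{-T/2}^{T/2}F\ge T-1$. The terms with $|u_j|>T$ and those bounded in (A10) contribute $o(1)$. The others are centered in $\bigcup_iS_i$, and contribute at most $Cm/T$. Hence $m\ge cT^2$. □

**Proof of Theorem 3.** (a) Choose $x_0$ with $P(\|\mathbf X\|\le x_0)\ge1/2$, and fix $\mathbf x$ with $\|\mathbf x\|\le x_0$. All constants below are uniform in such $\mathbf x$. Write $f$ as in (A4), and suppose that $\|f-g\|_1\le e^{-L}$.

Take an odd $a\ge2(p_++1)$ and $r=e^{-L/a}$. If $2mrB\le1$, then (A5) and Lemma A1(a), with $\eta=2mr/\tau_j$, give

$$\sum_j\pi_j\tau_j^{-1-p_j}\sin^2(\pi p_j/2)\le CB^a(2mr)^{a/2}\le CB^am^{a/2}e^{-L/2}. \tag{A11}$$

Let $T=\lfloor\varepsilon L\rfloor$ for a small constant $\varepsilon$. Assume that $L$ is large, $m\le L^2$ and $B\le e^{T/2}$. We show that $m\ge cL^2$.

Under these assumptions (A11) applies, and its right side is at most $e^{-L/3}$. By the Cauchy–Schwarz inequality,
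$$\sum_{\tau_j\le e^{7T}}\pi_j|\sin(\pi p_j/2)|\le e^{-L/8}.$$
In these components, replace $p_j$ by the nearest positive even integer and keep $\tau_j$. Since $p\mapsto\varphi_p$ is locally Lipschitz in $L^1$, the new mixture $\tilde f$ satisfies $\|\tilde f-g\|_1\le Ce^{-L/8}$.

Let $f^\circ$ be $\tilde f$ with all locations set to zero. Since $|\mu_j|\le x_0B$, monotonicity gives
$$\tilde f(y+x_0B)\le f^\circ(y)\le\tilde f(y-x_0B)\qquad(y\ge e^T).$$
Let $\nu$ be the smallest number of degrees of freedom in (D2), and put $\alpha=\nu+1$. There are $g_\infty>0$ and $\delta_1\in(0,1/4]$ such that $g(y\pm x_0B)=g_\infty y^{-\alpha}\{1+O(e^{-2\delta_1T})\}$ for $y\ge e^T$. Thus $F(t)=e^{\alpha t}f^\circ(e^t)/g_\infty$ satisfies
$$\int_T^{7T}|F-1|\le Ce^{7\nu T-L/8}+CTe^{-2\delta_1T}\le e^{-\delta_1T}.$$
The function $F$ is a nonnegative combination of the $K_{p_j}(t-\log\tau_j)$. Lemma A5, applied to $F(\cdot+4T)$, gives $m\ge cL^2$.

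The choice $L=C(\sqrt m+\log B)$ with $C$ large meets the assumptions on $L$, $m$ and $B$, but violates this conclusion. So $\|f-g\|_1>e^{-L}$ for this $L$. Integrating over $\|\mathbf x\|\le x_0$ proves (a).

(b) We use the trapezoidal construction of Gaussian sums; see [7]. With $b=(\nu_l+1)/2$, apply the trapezoidal rule with step $\Delta=c/\log n$ to
$$\Gamma(b)(1+y^2)^{-b}=\int\exp\{bv-(1+y^2)e^v\}\,dv.$$
By Poisson summation, the relative error is at most $2\sum_{j\ge1}|\Gamma(b+2\pi ij/\Delta)|/\Gamma(b)\le n^{-2}$. The node $v$ gives a normal component with variance $e^{-v}/2$ and mass $C\Delta\exp(\nu_lv/2-e^v)$. Keeping only $-C\log n\le v\le\log(C\log n)$ loses mass $O(n^{-2})$.

After rescaling and normalizing, we obtain $f^*$ with $O(\log^2n)$ components, scales at least $c(\log n)^{-1/2}$, and $L^1$ error $O(n^{-2})$. The laws of the two samples then differ by $O(1/n)$ in total variation, so $Q_n(f^*)-Q_n(f_0)=o_p(1)$. As in (A8), with probability tending to one,
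$$nh^2(\hat f)+P_n(\hat{\boldsymbol\theta}_n)\le C_0\hat m\log n+C\Lambda_n\log^2n.$$
If $\hat m\le\log^3n$, then $h(\hat f)\le n^{-\delta/3}$, and (a) gives $\hat m\ge c\log^2n$. Otherwise this bound is immediate. Under (D5), the same inequality gives $\hat m\le C\log^2n$.

In the latter case, some $\mathbf x$ with $\|\mathbf x\|\le x_0$ has $\|\hat f(\cdot|\mathbf x)-g\|_1\le n^{-\delta/4}$. The right side of (A11) is then $n^{-\delta/8+o(1)}$. For small $c'>0$, the components with $\tau_j\le n^{c'}$ therefore contribute at most $n^{-\delta/10}$ to $\sum_j\hat\pi_j\sin^2(\pi\hat p_j/2)$. Every other component puts a fixed fraction of its mass outside $[-n^{c'},n^{c'}]$, so their total weight is at most $C(n^{-c'\nu}+n^{-\delta/4})$. This proves the last assertion. □
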